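# A Sharp Separation Threshold for Recovering Multiple Steady States from the Peaks of a Gaussian Target Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter-solution neural network of Zhang, Cloninger, Li, and Tian encodes the $k$ steady states of a system in $\mathbb R^n$ by a sum of Gaussians $\exp(-|U-\hat U_j|^2/\delta)$, whose peaks are meant to be the steady states. We determine how small $\delta$ must be, relative to the least distance $d$ between steady states, for this to be true. If $k\le n+1$ or $n\ge4$, then $d^2/\delta>\min\{k,n+1\}$ guarantees exactly one peak per steady state, and the constant is optimal. The transition is abrupt: at $d^2/\delta=(1-o(1))n$, a set of $O(n^2)$ steady states can produce $2^n$ spurious peaks. For arbitrary positive weights, the threshold for excluding extra peaks in dimension $n\ge2$ lies between $3n/2$ and $3n/2+3/4$. For recovery from a fixed superlevel set, the dimension-free threshold is $2\log k+O(1)$.

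## 1. Introduction

We study how the steady states of a parameterized system

$$\frac{dU}{dt}=\mathcal G(U,\Theta),\qquad U\in\mathbb R^n,\quad \Theta\in\Omega\subset\mathbb R^m,\tag{1.1}$$

can be recovered from a scalar function that encodes them. Suppose that (1.1) has steady states $\hat U_1,\dots,\hat U_k$ at the parameter $\Theta$. Zhang, Cloninger, Li, and Tian [16] train neural networks to approximate the target functions

$$\Phi(U)=\sum_{j=1}^k e^{-|U-\hat U_j|^2/\delta},\qquad \Phi^{\rm s}(U)=\sum_{j=1}^k\varepsilon_j\,e^{-|U-\hat U_j|^2/\delta},\tag{1.2}$$

where $\varepsilon_j=1$ for a stable state and $\varepsilon_j=-1$ for an unstable one. They choose the deviation $\delta$ from the least distance $d$ between steady states, and identify the steady states with the peaks of $\Phi$. Their analysis bounds the distance between the network and $\Phi$, and takes this identification for granted. We ask when it holds: *what is the largest deviation, given $d$, for which the peaks of $\Phi$ always correspond one-to-one to the steady states?*

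The correspondence can fail in two ways. Peaks can merge: two Gaussians have two peaks exactly when $d^2/\delta>2$ [5]. Peaks can also appear away from every center. Duistermaat observed this for an equilateral triangle [7], and Edelsbrunner, Fasy, and Rote [9] analyzed the extra peak of a regular simplex in every dimension.

Much of the later work concerns the number of peaks without a separation hypothesis [3, 4, 13, 14]. Under separation, Ramsauer et al. [15] obtain a fixed point near each stored pattern in the closely related Hopfield model. The closest work to ours is the recent preprint [12], which gives sufficient separation conditions for exactly one nondegenerate mode per component. To our knowledge, the optimal separation for arbitrary configurations of three or more centers has not been determined.

**Overview of our approach.** Put $\rho=d^2/\delta$ and $r=\min\{k,n+1\}$. Our results are the following.

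(1) *The sharp threshold.* If $k\le n+1$ or $n\ge4$, then $\rho>r$ gives exactly $k$ peaks, and no smaller constant does. Thus the regular simplex is extremal among all configurations. In terms of the standard deviation $\sigma=\sqrt{\delta/2}$, the classical condition $d>2\sigma$ for two Gaussians becomes $d>\sigma\sqrt{2r}$.

(2) *An abrupt transition.* At $\rho\ge n-3\sqrt{n\log n}$, there can be $2^n$ spurious peaks with at most $4n^2$ steady states. A similar statement holds just below $\rho=k$.

(3) *Cut values.* The algorithm of [16] clusters the points at which the network exceeds a cut value. The corresponding superlevel set of $\Phi$ has the correct components once $\rho\ge2\log k+C$, and the factor $2$ is optimal.

(4) *Unequal weights.* For arbitrary positive weights, which arise from incomplete data, $\rho>3n/2+3/4$ excludes extra peaks. For $n\ge2$, no constant below $3n/2$ does.

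Section 2 formulates the problem and records the basic identities. Section 3 proves the sharp threshold. Section 4 treats the Gray–Scott model, items (2)–(4), and the stability target. Section 5 lists what remains open.

## 2. Target Functions and Their Peaks

### 2.1. Problem formulation and assumptions

We fix $\Theta$ and assume the following.

* (A1) The system has $k$ distinct steady states, where $2\le k<\infty$.
* (A2) The deviation $\delta$ is an arbitrary positive number.

Every finite subset of $\mathbb R^n$ is the steady-state set of a polynomial system. Indeed, rotate so that the first coordinates $\hat u_{j,1}$ are distinct, and take $G_1=\prod_j(u_1-\hat u_{j,1})$ and $G_l=u_l-g_l(u_1)$ for $l\ge2$, with interpolating polynomials $g_l$. We may therefore work with arbitrary configurations.

**Definition 2.1.** A *peak* is a local maximizer on $\mathbb R^n$. It is *nondegenerate* if its Hessian is negative definite. A *weak peak* is a critical point whose Hessian is negative semidefinite.

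Every peak is a weak peak. We rescale by $x=\sqrt{2/\delta}\,U$ and allow weights $w_j>0$. The function to be studied is then

$$f(x)=\sum_{j=1}^k w_je^{-|x-a_j|^2/2},\qquad \min_{i\ne j}|a_i-a_j|^2=2\rho.\tag{2.1}$$

The target $\Phi$ corresponds to $w_j=1$.

### 2.2. Basic identities

For a probability vector $p$ on the centers, let $\bar a(p)$ and $C(p)$ be its mean and covariance matrix. Put $V(p)=\operatorname{tr}C(p)$ and $H(p)=-\sum_j p_j\log p_j$. Then

$$V(p)=\frac12\sum_{i,j}p_ip_j|a_i-a_j|^2\ \ge\ \rho\Big(1-\sum_jp_j^2\Big)\ \ge\ \rho\big(1-\max_jp_j\big).\tag{2.2}$$

Let $p_j(x)=w_je^{-|x-a_j|^2/2}/f(x)$ be the share of the $j$th term at $x$. Differentiation gives

$$\nabla\log f(x)=\bar a(p(x))-x,\qquad \nabla^2\log f(x)=C(p(x))-I.\tag{2.3}$$

Hence $x$ is a weak peak if and only if $\bar a(p(x))=x$ and $C(p(x))\preceq I$.

The Gibbs variational formula reads

$$\log f(x)=\max_p\Big\{F(p)-\tfrac12|x-\bar a(p)|^2\Big\},\qquad F(p)=\sum_jp_j\log\frac{w_j}{p_j}-\frac12V(p).\tag{2.4}$$

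The expression in braces equals $\sum_jp_j\big(\log(w_j/p_j)-|x-a_j|^2/2\big)$. It is strictly concave in $p$, and its maximizer is $p(x)$.

We shall often single out an index $i$ and write $p_i=1-q$ and $p_j=q\pi_j$ for $j\ne i$, where $\pi$ is a probability vector on the other centers. This conditioning is also used in [12]. Set

$$b=\bar a(\pi)-a_i,\qquad B=|b|^2,\qquad A=\sum_{j\ne i}\pi_j|a_j-a_i|^2=V(\pi)+B\ \ge\ 2\rho .$$

Then

$$\bar a(p)=a_i+qb,\qquad C(p)=qC(\pi)+q(1-q)\,bb^T,\qquad V(p)=qA-q^2B.\tag{2.5}$$

At a weak peak $x$, with $p=p(x)$, it follows that

$$B\le\frac1{q(1-q)},\qquad |x-a_i|^2=q^2B\le\frac q{1-q}.\tag{2.6}$$

## 3. Separation Theory for the Target Function

Recall that $\rho=d^2/\delta$ and $r=\min\{k,n+1\}$. The following theorem answers our question.

**Theorem 3.1.** *Assume that $k\le n+1$ or $n\ge4$. If $\rho>r$, then $\Phi$ has exactly $k$ weak peaks, and all of them are nondegenerate peaks. They can be numbered $P_1,\dots,P_k$ so that*

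$$|P_j-\hat U_j|\le\min\big\{\sqrt{\delta/2},\ 5d\,e^{-\rho/4}\big\},\qquad \operatorname{sign}\Phi^{\rm s}(P_j)=\varepsilon_j .\tag{3.1}$$

*Conversely, for each such pair $(k,n)$ and each $\rho<r$ sufficiently close to $r$, there is a configuration whose number of peaks differs from $k$. If $k\ge3$, it has more than $k$ peaks.*

The proof has three steps. First, separation forces one term to supply more than half of $f$ at every weak peak. Second, a given term can supply more than two thirds of $f$ at only one weak peak. Third, an entropy estimate excludes shares between one half and two thirds, and also produces a peak for every center. Equal weights are needed only in the entropy estimate.

**Lemma 3.2.** *Let the weights be arbitrary and let $\rho>r$. At a weak peak $x$, the number $q=1-\max_jp_j(x)$ satisfies*

$$q<\frac12,\qquad 2\rho\le\frac{r-1}q+\frac1{1-q}.\tag{3.2}$$

*Proof.* Let $p=p(x)$. The matrix $C(p)\preceq I$ has rank at most $r-1$, so $V(p)\le r-1$. By (2.5) and (2.6),

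$$r-1\ge qA-q^2B\ge2\rho q-\frac q{1-q},$$

which is the second inequality. Put $s=1-q$. Since $\rho>r$, this inequality gives

$$0<(r-1)s+q-2rsq=(2s-1)(rs-1).$$

By (2.2) we also have $rq<\rho q\le r-1$, that is, $rs>1$. Hence $s>1/2$. ∎

The next lemma requires no separation. Its moment estimate is the classical bound on the mass of an atom by a Christoffel function.

**Lemma 3.3 (Two-thirds lemma).** *For arbitrary centers and weights, the set $E_i=\{x:p_i(x)>2/3\}$ contains at most one weak peak. Every peak in $E_i$ is nondegenerate.*

*Proof.* Let $T$ be a random variable with $\mathbb ET=\mathbb ET^3=0$, $\mathbb ET^2=1$, and $\mathbb ET^4\le3$. For $y\in\mathbb R$, put

$$g(T)=1+yT+\tfrac12(y^2-1)(T^2-1).$$

The variables $1,T,T^2-1$ are orthogonal, so

$$\mathbb E\,g(T)^2\le1+y^2+\tfrac12(y^2-1)^2=g(y)=\tfrac12(3+y^4).$$

Since $\mathbb P(T=y)\,g(y)^2\le\mathbb E\,g(T)^2$, every atom of $T$ has mass at most $2/3$.

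Now consider a line $x+te$ with $|e|=1$, and put $\psi(t)=\log f(x+te)$ and $v=\psi''+1$. Then $v(t)$, $v'(t)$, and $v''(t)$ are the second, third, and fourth cumulants of $a_J\cdot e$, where the index $J$ has law $p(x+te)$. This variable has an atom of mass at least $p_i(x+te)$. Standardizing it, we find that

$$v(t)>0,\qquad v'(t)=0,\qquad v''(t)\le0\tag{3.3}$$

cannot hold simultaneously when $x+te\in E_i$.

The set $E_i$ is convex, because $1/p_i$ is a sum of exponentials of affine functions. Suppose it contains two weak peaks, at positions $t_0<t_1$ on a line. Then $v(t_0),v(t_1)\le1$ and

$$\int_{t_0}^{t_1}(v-1)\,dt=\psi'(t_1)-\psi'(t_0)=0.$$

The maximum of $v$ on $[t_0,t_1]$ is therefore at least $1$ and is attained at an interior point. That point satisfies (3.3), a contradiction.

At a degenerate peak, choose $e$ in the kernel of the Hessian. Then $v=1$ there, and maximality forces $\psi'''=0$ and $\psi''''\le0$. This is again (3.3). ∎

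For the third step, we use the notation of (2.5) and define

$$\Gamma_i=\max_\pi\Gamma_i(\pi),\qquad \Gamma_i(\pi)=H(\pi)+\sum_{j\ne i}\pi_j\log\frac{w_j}{w_i}-\frac{V(\pi)}3-\frac A6 .$$

Dropping the term $V(\pi)$ and applying the Gibbs formula gives

$$\Gamma_i\le\log\sum_{j\ne i}\frac{w_j}{w_i}e^{-|a_j-a_i|^2/6}.\tag{3.4}$$

**Lemma 3.4.** *If $\Gamma_i<-\log2$, then $E_i$ contains a peak, and no weak peak satisfies $1/2\le p_i(x)\le2/3$.*

*Proof.* Differentiating $F$ in $q$ with $\pi$ fixed gives

$$\begin{aligned}\partial_qF&=\log\frac{1-q}q+H(\pi)+\sum_{j\ne i}\pi_j\log\frac{w_j}{w_i}-\frac A2+qB\\&=\log\frac{1-q}q+\Big(q-\frac13\Big)B+\Gamma_i(\pi).\end{aligned}\tag{3.5}$$

This is negative at $q=1/3$. Hence a maximizer $p^*$ of $F$ on the compact set $\{p_i\ge2/3\}$ has $p_i^*>2/3$, and is a local maximizer on the whole simplex.

Put $x^*=\bar a(p^*)$. At $x=x^*$, the vector $p^*$ locally maximizes the strictly concave expression in (2.4). Thus $p^*=p(x^*)$ and $F(p^*)=\log f(x^*)$. For $x$ near $x^*$,

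$$\log f(x)\le F(p(x))\le F(p^*)=\log f(x^*),$$

so $x^*\in E_i$ is a peak.

For the second assertion, note that

$$\log\frac{p_j(x)}{p_i(x)}=\log\frac{w_j}{w_i}-\frac12|a_j-a_i|^2+(a_j-a_i)\cdot(x-a_i).$$

At a critical point we have $x-a_i=qb$. Averaging the last identity against $\pi$ then shows that (3.5) vanishes at $p(x)$. If $x$ is a weak peak with $1/3\le q\le1/2$, then (2.6) gives

$$0\le\omega(q)+\Gamma_i,\qquad \omega(q)=\log\frac{1-q}q+\frac{q-1/3}{q(1-q)}.$$

On this interval,

$$\omega'(q)=-\frac{(q-1/3)(1-2q)}{q^2(1-q)^2}\le0.$$

Therefore $\omega(q)\le\omega(1/3)=\log2$, which contradicts $\Gamma_i<-\log2$. ∎

It remains to estimate $\Gamma_i$ for equal weights. Let $\gamma$ be the maximum of $H(\pi)-V(\pi)/3$ over all $i$ and all probability vectors $\pi$ on the centers other than $a_i$. Then

$$\Gamma_i\le\gamma-\rho/3.\tag{3.6}$$

The second bound below is independent of $k$. It uses a positive definite function that is nonpositive outside a ball, as in the linear programming bounds for sphere packings [8].

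**Lemma 3.5.** (1) *We have $\gamma\le3(k-2)/(4\rho)$.*

(2) *If $\rho\ge n+1$, then*

$$e^\gamma\le\beta_n:=\Big(\frac98\Big)^{n/2}(n+1)\,\mathbb E\frac1{1+Y_n},$$

*where $Y_n$ has the gamma density $y^{n/2-1}e^{-y}/\Gamma(n/2)$.*

*Proof.* (1) Put $s=1-\sum_j\pi_j^2$. The inequality $-\log t\le(1-t)/\sqrt t$ on $(0,1]$ and the Cauchy–Schwarz inequality give

$$H(\pi)\le\sum_{j\ne i}\sqrt{\pi_j(1-\pi_j)}\,\sqrt{1-\pi_j}\le\sqrt{(k-2)s}.$$

By (2.2), $H(\pi)-V(\pi)/3\le\sqrt{(k-2)s}-\rho s/3\le3(k-2)/(4\rho)$.

(2) Translate so that $\bar a(\pi)=0$, and define

$$h(z)=e^{-|z|^2/6},\qquad c_j=h(a_j),\qquad S=\sum_jc_j^2,\qquad K(z)=\Big(1-\frac{|z|^2}{2n+2}\Big)e^{-|z|^2/4}.$$

The Gibbs formula gives $H(\pi)-V(\pi)/3\le\log S$. With the convention $\hat g(\xi)=\int g(z)e^{-\mathrm i\xi\cdot z}dz$, we have

$$\hat h(\xi)=(6\pi)^{n/2}e^{-3|\xi|^2/2},\qquad \hat K(\xi)=(4\pi)^{n/2}\,\frac{1+2|\xi|^2}{n+1}\,e^{-|\xi|^2}>0.$$

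Let $Z(\xi)=\sum_jc_je^{\mathrm i\xi\cdot a_j}$. Since $K(0)=1$ and $K(a_j-a_l)\le0$ for $j\ne l$, Fourier inversion yields

$$(2\pi)^{-n}\!\int\hat h\,Z\,d\xi=S,\qquad (2\pi)^{-n}\!\int\hat K\,|Z|^2d\xi=\sum_{j,l}c_jc_lK(a_j-a_l)\le S.$$

By the Cauchy–Schwarz inequality,

$$S\le(2\pi)^{-n}\!\int\frac{\hat h^2}{\hat K}\,d\xi=(n+1)\Big(\frac9{4\pi}\Big)^{n/2}\!\int\frac{e^{-2|\xi|^2}}{1+2|\xi|^2}\,d\xi=\beta_n .\qquad∎$$

The examples below use one further observation, which we call *padding*. Adding a sufficiently remote center preserves $\rho$ and any given finite collection of nondegenerate peaks, up to small displacements. The new center acquires its own nondegenerate peak, by (3.4) and Lemmas 3.3 and 3.4.

*Proof of Theorem 3.1.* Suppose first that $k\ge3$. We claim that, for $\rho\ge r$,

$$\gamma-\rho/3<-\log2,\qquad e^{\gamma-\rho/3}\le5e^{-\rho/4}.\tag{3.7}$$

If $r=k$, Lemma 3.5(1) bounds $\gamma$ by $1/4$ for $k=3$, by $3/8$ for $k=4$, and by $3/4$ for $k\ge5$. In these cases $k/3-\log2$ exceeds $0.30$, $0.64$, and $0.97$, respectively. This proves (3.7).

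If $r=n+1$ and $n\ge4$, we use Lemma 3.5(2). The Euler–Gompertz constant is $\int_0^\infty e^{-y}(1+y)^{-1}dy=0.5963\ldots$, so

$$\beta_4=\frac{81}{64}\cdot5\cdot(1-0.5963\ldots)<2.56<\tfrac12e^{5/3}.$$

The variables $Y_n$ increase stochastically with $n$. Hence $\beta_{n+1}/\beta_n\le\frac65\sqrt{9/8}<e^{1/3}$ for $n\ge4$, and the first inequality in (3.7) follows by induction. The second follows from $\mathbb E\,Y_n^{-1}=2/(n-2)$, which gives $\beta_n\le5e^{n/16}$.

Now let $\rho>r$. By (3.6), (3.7), and Lemmas 3.2 and 3.4, every weak peak lies in one of the disjoint sets $E_i$, and each $E_i$ contains a peak. By Lemma 3.3, this peak is nondegenerate and is the only weak peak in $E_i$.

At this peak the $i$th term exceeds the sum of the others, which gives the sign in (3.1). The bound $\sqrt{\delta/2}$ follows from (2.6). Since (3.5) vanishes and $q<1/3$, we also have $q\le q/(1-q)\le e^{\gamma-A/6}$. The function $\sqrt A\,e^{-A/6}$ decreases for $A\ge3$, so

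$$|x-a_i|=q\sqrt B\le\sqrt A\,e^{\gamma-A/6}\le\sqrt{2\rho}\,e^{\gamma-\rho/3}.$$

The length $\sqrt{2\rho}$ corresponds to $d$, and (3.7) completes the proof of (3.1).

For the converse, take a regular simplex with $r\ge3$ vertices and with $\rho<r$. Its centroid is a critical point at which $C=(\rho/r)I$ on the affine hull, so it is a nondegenerate peak. This is the extra peak of [7, 9]. If $\rho$ is close to $r$, Lemma 3.5(1) still gives $\Gamma_i<-\log2$, so there are $r$ further nondegenerate peaks. Padding with $k-r$ centers gives at least $k+1$ peaks.

Finally, let $k=2$. In coordinates centered at the midpoint, $f$ is proportional to $e^{-|x|^2/2}\cosh(\tau x_1)$, where $\tau^2=\rho/2$. The critical points lie on the first axis and solve $x_1=\tau\tanh(\tau x_1)$. For $\rho\le2$, the midpoint is the only solution. For $\rho>2$, the midpoint is not a weak peak, and strict concavity of $\tanh$ on $(0,\infty)$ gives exactly two other solutions. Both are nondegenerate peaks, and at each the nearer center has share above $1/2$. This gives the sign and the first bound in (3.1). Since $\gamma=0$, the second bound follows as above when $\rho>3\log2$. It is trivial otherwise. ∎

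**Remark 3.6.** Enlarging the ambient space does not change the peaks. Hence, in the excluded cases $n\le3$ and $k>n+1$, the condition $\rho>\min\{k,5\}$ is sufficient. For $n=2,3$, the simplex example shows that the threshold is at least $n+1$.

The authors of [16] point out that their grid search becomes infeasible in high dimensions. For the exact target, the theorem allows the grid to be replaced by local ascent.

**Corollary 3.7.** *Under the hypotheses of Theorem 3.1 with $\rho>r$, the mean-shift iteration $U\mapsto U+\frac\delta2\nabla\log\Phi(U)$ converges to one of $P_1,\dots,P_k$ from almost every starting point.*

*Proof.* In rescaled variables, the map is $M(x)=\bar a(p(x))=x+\nabla\log f(x)$. Its iterates are bounded, and (2.4) gives

$$\log f(M(x))-\log f(x)\ge\tfrac12|\nabla\log f(x)|\,|M(x)-x|.$$

For an analytic function, bounded gradient iterates satisfying this ascent inequality converge [1]. The limit is a critical point.

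The map $M$ depends only on the projection of $x$ to the affine hull of the centers. On that hull, $DM=C(p(x))$ is invertible. At each fixed point other than the $P_j$, it has an eigenvalue above $1$. For a $C^1$ map with everywhere invertible derivative, the starting points attracted to such fixed points form a null set [11, Theorem 2]. ∎

## 4. Examples and Further Results

### 4.1. The Gray–Scott model

For the Gray–Scott model of [16] we have $n=2$. When the parameters satisfy $\theta_1>4(\theta_1+\theta_2)^2$, there are two nontrivial steady states, and

$$d^2=\big(\theta_1^2-4\theta_1(\theta_1+\theta_2)^2\big)\big(\theta_1^{-2}+(\theta_1+\theta_2)^{-2}\big).$$

The rule printed in [16] is $\delta=\max\{d/4,\delta_0\}$. The target therefore has two peaks exactly when $d>1/2$ and $d^2>2\delta_0$. On the band $0<d\le1/2$ along the phase boundary, it has a single peak however small $\delta_0$ is.

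The scale-invariant variant $\delta=(d/4)^2$ has $\rho=16$. It gives exactly $k$ peaks for every configuration with $r\le15$. It can fail whenever $r\ge17$: the simplex with $17$ vertices has a central peak, and it has $17$ further peaks by (3.4) and Lemma 3.4.

### 4.2. Spurious peaks just below the threshold

The simplex supplies only one spurious peak. We now show that a vanishing relative loss of separation permits very many.

**Theorem 4.1.** (1) *For every sufficiently large $n$, there are $k\le4n^2$ points in $\mathbb R^n$ with $\rho\ge n-3\sqrt{n\log n}$ for which $\Phi$ has at least $k+2^n$ peaks.*

(2) *For every power of two $Q\ge4$ and every $k\ge4Q^2$, there are $k$ points in $\mathbb R^{k-1}$ with $\rho\ge k-2Q^2$ for which $\Phi$ has at least $k+2^{Q-1}$ peaks.*

*Proof.* We use the four-wise independent signs obtained from dual BCH codes [2]. Let $Q$ be a power of two and let $X\subset\mathbb F_Q\setminus\{0\}$. For $(\alpha,\beta)\in\mathbb F_Q^2$, define

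$$c_{\alpha,\beta}=\Big((-1)^{\operatorname{Tr}(\alpha\xi+\beta\xi^3)}\Big)_{\xi\in X}\in\mathbb R^X,$$

where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. For uniform $(\alpha,\beta)$, a product of distinct coordinates has mean zero unless $\sum\xi_l=\sum\xi_l^3=0$. One or two distinct nonzero elements have nonzero sum. For three or four distinct elements with sum zero, the sum of cubes is $(\xi_1+\xi_2)(\xi_1+\xi_3)(\xi_2+\xi_3)\ne0$. Hence the moments of $c$ up to order four are those of independent signs, and

$$\log\mathbb E\,e^{c\cdot y}=\frac12|y|^2-\frac1{12}\sum_{\xi\in X}y_\xi^4+O(|y|^5).$$

Take the $Q^2$ centers $c_{\alpha,\beta}/\sqrt{1-\epsilon}$, which have equal norms. The substitution $x=\sqrt{\epsilon(1-\epsilon)}\,z$ gives

$$\epsilon^{-2}\log\frac{f(x)}{f(0)}\ \longrightarrow\ \sum_{\xi\in X}\Big(\frac{z_\xi^2}2-\frac{z_\xi^4}{12}\Big)\qquad(\epsilon\downarrow0)$$

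in $C^2$ on compact sets. The limit has nondegenerate peaks at the points $z_\xi=\pm\sqrt3$. For small $\epsilon$, therefore, $f$ has $2^{|X|}$ nondegenerate peaks near the origin. At these peaks all shares tend to $Q^{-2}$.

(1) Take $n<Q\le2n$. For $(\alpha,\beta)\ne(0,0)$, the Carlitz–Uchiyama bound [6] states that

$$\Big|\sum_{\xi\in\mathbb F_Q}(-1)^{\operatorname{Tr}(\alpha\xi+\beta\xi^3)}\Big|\le2\sqrt Q.$$

Choose $X$ uniformly among the $n$-element subsets of $\mathbb F_Q\setminus\{0\}$. The sum over $X$ has mean at most $2\sqrt{2n}$. By Hoeffding's inequality for sampling without replacement [10], it exceeds its mean by $t$ with probability at most $e^{-t^2/(2n)}$.

There are fewer than $4n^2$ nonzero pairs $(\alpha,\beta)$. Hence, for some $X$, all these sums are at most

$$2\sqrt{2n}+2\sqrt{n\log2n},$$

which is at most $3\sqrt{n\log n}$ for large $n$. These sums are the inner products between different vectors $c_{\alpha,\beta}$, so $\rho\ge n-3\sqrt{n\log n}$. For large $n$ we have $ke^{-\rho/3}<1/2$. Then (3.4) and Lemma 3.4 supply $k$ further peaks, each with a share above $2/3$.

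(2) Take $X=\mathbb F_Q\setminus\{0\}$, and put $N=\lfloor k/Q^2\rfloor$ and $R^2=Q^2(N-1)-1$. For each of the $Q^2$ indices $\nu$, adjoin a new orthogonal space of dimension $N-1$. Replace $a_\nu$ by the $N$ vertices of a regular simplex with centroid $a_\nu$ and circumradius $R$, parallel to that space. The total dimension is at most $k-1$. All squared distances are at least $2R^2$, so $\rho\ge R^2\ge k-2Q^2$.

Let $x$ be one of the $2^{Q-1}$ peaks found above. By (2.3), the point $(x,0)$ is critical for the new sum. Its covariance matrix is block diagonal, with the old covariance as one block and the blocks

$$\frac{p_\nu(x)R^2}{N-1}\,I$$

in the new spaces. Since $p_\nu(x)\to Q^{-2}$, all blocks are strictly smaller than $I$ for small $\epsilon$. Thus all these peaks survive and are nondegenerate.

Finally, $\rho\ge k/2$ and $k\ge64$ imply $ke^{-\rho/3}<1/2$. Each center therefore has its own nondegenerate peak, and padding supplies the remaining $k-NQ^2$ centers. ∎

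### 4.3. Locating solutions with a cut value

The spurious peaks in Theorem 4.1(1) have height about $ke^{-n/2}$. They attract mean-shift iterates, but a fixed cut value removes them. The threshold for the cut-value method of [16] is accordingly much lower.

**Theorem 4.2.** *For each $L\in(0,1)$ there is a constant $C_L$ with the following property. If $\rho\ge2\log k+C_L$, then, in any dimension, $\{\Phi\ge L\}$ has exactly $k$ components, each containing exactly one steady state. This conclusion fails for the regular simplex with $k$ vertices whenever $\rho\le2\log(k/L)$.*

*Proof.* Put $\lambda=\log(2/L)$ and take $C_L\ge8\lambda$. Suppose $f(x)\ge L$, and let $i$ be an index of largest share in $p=p(x)$. Since $H(p)\le\log2+q\log k$, formula (2.4) gives

$$\tfrac12V(p)-q\log k+\tfrac12|x-\bar a(p)|^2\le\lambda.\tag{4.1}$$

Together with $V(p)\ge\rho q$, this yields $q\le1/4$ and $|x-\bar a(p)|\le\sqrt{2\lambda}$. Then (2.5) gives $V(p)\ge3qA/4$. As $\log k\le A/4$, a second use of (4.1) yields $qA\le8\lambda$. Hence

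$$|\bar a(p)-a_i|\le q\sqrt A\le\eta:=8\lambda/\sqrt{2C_L}.$$

Increase $C_L$ until $e^{-\eta^2/2}\ge L$ and $\eta+\sqrt{2\lambda}<\sqrt{C_L/2}$. The set $\{f\ge L\}$ then lies in the disjoint closed balls of radius $\eta+\sqrt{2\lambda}$ about the centers, and it contains the concentric balls of radius $\eta$. At each of its points in the $i$th ball with $|x-a_i|>\eta$,

$$(x-a_i)\cdot\nabla\log f(x)\le\eta|x-a_i|-|x-a_i|^2<0.$$

Its part in that ball is therefore star-shaped about $a_i$, which proves the first assertion.

At the centroid of the simplex, $f=ke^{-\rho(1-1/k)/2}\ge L$. By symmetry, the component of the centroid contains either all the vertices or none. ∎

### 4.4. Incomplete data

Suppose that $\hat U_j$ is recorded with probability $w_j$, while $\delta$ and the sample points are held fixed. Least-squares training then estimates the mean of the recorded target, which is the weighted sum (2.1).

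Moderate weights do not move the threshold. If $\rho>r$ and $\max_jw_j/\min_jw_j<e^{r/4}/10$, then (3.7) gives $\Gamma_i<-\log2$, and there are again exactly $k$ peaks. For unrestricted weights, the leading constant changes.

**Theorem 4.3.** *If $\rho>\frac32n+\frac34$, then for all positive weights the sum has at most $k$ peaks. They are nondegenerate and lie within distance $\sqrt\delta/2$ of distinct steady states. Conversely, for every $n\ge2$ there are weighted sums with $k=2n+1$ terms, at least $k+1$ peaks, and $\rho$ arbitrarily close to $\frac32n$.*

*Proof.* The hypothesis implies $\rho>r$. By Lemma 3.2, every weak peak has $q<1/2$ and $2\rho\le n/q+1/(1-q)$. The right side is nonincreasing on $[1/3,1/2]$ and equals $3n+3/2$ at $q=1/3$. Hence $q<1/3$, and Lemma 3.3 and (2.6) prove the first part.

For the converse, let $e_1,\dots,e_n$ be the standard basis and put $e=(1,\dots,1)/\sqrt n$. For $1/3<q<1/2$ and $0<s<1\le t$, define

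$$T=t\,ee^T+s(I-ee^T),\qquad a_0=0,\qquad a_{\pm j}=\pm\sqrt{n/q}\;Te_j\quad(1\le j\le n).$$

Take $w_0=1-q$ and $w_{\pm j}=\frac q{2n}e^{|a_j|^2/2}$. Then

$$f(x)=e^{-|x|^2/2}\Big(1-q+\frac qn\sum_{j=1}^n\cosh(a_j\cdot x)\Big)$$

is even, and $C(p(0))=T^2$.

As $(q,s,t)\to(1/3,1,1)$, we have $\rho\to3n/2$. For each nonzero center, the sum in (3.4) tends to

$$(4n+1)e^{-2n}+(2n-2)e^{-n}\le9e^{-4}+2e^{-2}<\tfrac12.$$

Fix $q$ and $s$ close to their limits. For $t$ close to $1$, each of the $2n$ nonzero centers then has a peak at which its share exceeds $2/3$.

Write $x=ue+y$ with $y\perp e$. At $t=1$ we have $a_j\cdot e=q^{-1/2}$ for $1\le j\le n$, and

$$\log f(x)=-\frac{1-s^2}2|y|^2-\frac{3-1/q}{24}u^4+O\big(|y||x|^3+|x|^6\big).$$

The origin is thus a strict local maximizer. Choose a small ball about it on which $p_0>1/2$ and on whose boundary $f<f(0)$. Both properties persist for $t$ slightly above $1$. For such $t$, the Hessian of $\log f$ at the origin has the positive eigenvalue $t^2-1$. The maximum of $f$ on the ball is therefore attained at two interior points $\pm x^*\ne0$. This gives at least $2n+2$ peaks. ∎

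### 4.5. The target function for stability

Theorem 3.1 recovers stability from the sign of $\Phi^{\rm s}$ at the peaks of $\Phi$. The authors of [16] ask whether the two targets can be combined. The simplest attempt is to use the positive peaks of $\Phi^{\rm s}$ alone. Without a cut value, this fails at every separation.

**Proposition 4.4.** *There are planar systems with nine steady states and arbitrarily large $\rho$ for which $\Phi^{\rm s}$ has a positive nondegenerate peak at distance greater than $d$ from every steady state.*

*Proof.* Take $\delta=2$. Place three stable states at radius $R$ and angles $2\pi j/3$. Place six unstable states at radius $R'>R$ and angles $\pi/6+\pi j/3$. Put $\alpha=3e^{-R^2/2}$ and $\beta=6e^{-R'^2/2}$. The origin is a critical point, and

$$\Phi^{\rm s}(0)=\alpha-\beta,\qquad \nabla^2\Phi^{\rm s}(0)=\big[\alpha(R^2/2-1)-\beta(R'^2/2-1)\big]I.$$

When $R'^2=R^2+2\log2$, the value is zero and the Hessian is $-(\alpha\log2)I$. A slight increase of $R'$ makes the value positive and keeps the Hessian negative definite. As $R\to\infty$, we have $d/R\to2\sin(\pi/12)<1$.

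To realize these states $z_j\in\mathbb C$, take $\dot z=e^{g(z)}\prod_j(z-z_j)$. Choose the polynomial $g$ by interpolation so that the derivative of the right side at $z_j$ is $-\varepsilon_j$. ∎

## 5. Conclusion

For $k\le n+1$ or $n\ge4$, the rule $\delta<d^2/\min\{k,n+1\}$ makes the peaks of the target function correspond exactly to the steady states, and its constant cannot be improved. Slightly beyond it, exponentially many spurious peaks can appear. A fixed cut value tolerates a much larger deviation, of order $d^2/\log k$.

Two constants remain undetermined. For $n\le3$ and $k>n+1$, we have only the bounds of Remark 3.6. For arbitrary weights, an additive gap of $3/4$ remains. In addition, our results concern the exact target function. Transferring the count of peaks to a trained network would require control of its derivatives, which an $L^2$ error bound does not provide.
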